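\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Structure-preserving non-linear PCA for tensors:\\ existence, uniqueness and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structure-preserving kernel methods decompose a matrix or a tensor into rank-one terms and apply a feature map to each factor. We prove that, for tensors of any order with all sides of length at least three, exactly one construction of this kind is exact on rank-one tensors, does not increase ranks and does not amplify perturbations when a single mode is non-linear. No symmetry is assumed. The construction is a mode-wise Gaussian linearization of the feature maps, and it differs from the singular value decomposition even for matrices. For order $m$, its Lipschitz constant is at most $2m-1$ times the product of those of the feature maps, in all dimensions, and this factor is sharp. For standard odd kernels it is bi-Lipschitz and preserves the Tucker and CP ranks, whereas no equivariant construction with even kernels can do this. We use it to extend MNPCA, the non-linear matrix PCA of Virta and Artemiou, to all orders. The resulting estimator has a dimension-free error bound under noise, while the original MNPCA operator is not uniformly estimable at any positive level of Gaussian noise.
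\end{abstract}

\section{Introduction}

Images, videos and brain scans are naturally recorded as arrays, and a sample of them consists of tensors $X_1,\ldots,X_n$ of size $p_1\times\cdots\times p_m$. Linear dimension reduction for such data is well understood. Both (2D)$^2$PCA \cite{zhang} and the higher-order singular value decomposition \cite{hosvd} project each mode separately, so that the reduced observation is a tensor whose modes keep their meaning.

A non-linear method with the same property requires a map from $\R^{p_1}\otimes\cdots\otimes\R^{p_m}$ to a product $\cH_1\otimes\cdots\otimes\cH_m$ of feature spaces, built from feature maps $\phi_k:\R^{p_k}\to\cH_k$. For matrices, Virta and Artemiou \cite{va} obtained one from the singular value decomposition (SVD),
\begin{align}\label{eq:svd}
X=\sum_j\sigma_ju_jv_j'\quad\mapsto\quad U(X)=\sum_j\sigma_j\,\phi_1(u_j)\otimes\phi_2(v_j),
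\end{align}
and based their method, MNPCA, on it. For $U$ to be well-defined, they take the kernels to be both odd or both even and the non-zero singular values to be simple. They asked how to proceed for tensors, which have no SVD, and whether odd and even kernels differ in an essential way.

In this work we answer both questions by determining what the map has to be. We ask that (a) a rank-one tensor is mapped factor by factor, (b) no mode rank increases, and (c) if only one mode is non-linear, perturbations are amplified no more than by the feature map of that mode. Our main result is that these requirements have exactly one solution,
\begin{align}\label{eq:gauss}
\Phi_G(X)=(A_1\otimes\cdots\otimes A_m)X,\qquad A_k=\E\{\phi_k(Z_k)Z_k'\}\Sigma_k^\dagger,\qquad Z_k\sim\mathcal N(0,\Sigma_k),
\end{align}
where $\Sigma_k$ is the $k$th mode Gram matrix of the tensor $X$ itself and $\dagger$ is the Moore--Penrose inverse. The requirements mention neither normality nor orthogonal equivariance. Both are consequences.

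Earlier constructions meet the requirements only in part. Kernel 2DPCA \cite{kong} applies a feature map to each row of a matrix. This is stable, but it is one-sided and inflates the rank. The map \eqref{eq:svd} is two-sided and does not increase the rank, but it is discontinuous where singular values meet. Lin, Li and Xue \cite{llx} use a closely related SVD map, also under simple singular values, for supervised dimension reduction, and extend their methods to higher orders. In tensor classification, kernels have been evaluated on the factors of the CP decomposition \cite{dusk}, the tensor train decomposition \cite{ttmmk} and the higher-order SVD \cite{signoretto,wsek}. Such factors need not be unique, and CP approximation can be ill-posed \cite{desilva}. We are not aware of an earlier construction that satisfies (a)--(c), even for $m=2$, or of any earlier characterization theorem.

Our contributions are the following. (i) We prove the existence and uniqueness result just described (Theorem~\ref{th:main}). (ii) We find the sharp dimension-free Lipschitz constant of $\Phi_G$ when all modes are non-linear, and show that $\Phi_G$ is bi-Lipschitz and makes generic samples of any size linearly independent (Theorems~\ref{th:lip} and~\ref{th:indep}). (iii) We show that a continuous map of the form \eqref{eq:svd} needs $p$ terms already for $p\times p$ matrices of rank two, and that even kernels necessarily lose information (Theorems~\ref{th:finite} and~\ref{th:even}). (iv) We define the corresponding non-linear PCA and give an estimator with a finite-sample bound under noise. No such bound is possible for MNPCA (Theorems~\ref{th:rate} and~\ref{th:lower}).

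Several ingredients have a history elsewhere. The operator $A_k$ is the classical statistical linearization of $\phi_k$ under a Gaussian input \cite{roberts}, and its expression as a mean derivative is Stein's identity \cite{stein}. The uniqueness proof uses the cocycle equation familiar from characterizations of entropy \cite{aczel}. In equivariant learning, topological obstructions to continuous canonical forms, and averaging as a remedy, were studied in \cite{dym}, and H\"older-stable replacements for eigenvector features of graphs in \cite{huang}.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:proj} states the main theorem. Section~\ref{sec:prop} studies the map $\Phi_G$ and Section~\ref{sec:obstr} gives the two impossibility results. The population method, its estimation and its computation are treated in Sections~\ref{sec:tnpca}--\ref{sec:coord}, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

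\section{Notation and definitions}\label{sec:notation}

Throughout, $m\geq2$, $p_k\geq2$ and Hilbert spaces are real and separable. We write $\|\cdot\|$ for Hilbert space norms, including the Frobenius and Hilbert--Schmidt norms, and $\|\cdot\|_{\mathrm{OP}}$ for the operator norm. The $k$th unfolding of a tensor $X$ is the $p_k\times q_k$ matrix $X_{(k)}$, where $q_k=\prod_{\ell\neq k}p_\ell$. Its rank is the $k$th mode rank, and $\Sigma_k:=X_{(k)}X_{(k)}'$. Unfoldings in $\cH_1\otimes\cdots\otimes\cH_m$ are the analogous Hilbert--Schmidt operators.

A \textbf{feature map} is a Lipschitz map $\phi:\R^p\to\cH$ such that $\phi(tx)=t\phi(x)$ for all $t\in\R$. Its Lipschitz constant is $L(\phi)$. Equivalently, $\phi$ is the homogeneous extension of an odd Lipschitz map on the unit sphere $\mathbb S^{p-1}$, and $\langle\phi(u),\phi(v)\rangle$ is an odd kernel there. Homogeneity is only a convention, since \eqref{eq:svd} evaluates $\phi$ at unit vectors. The linear kernel corresponds to $\phi=\mathrm{id}$. Given $\phi_1,\ldots,\phi_m$, we put $\Lambda:=\prod_kL(\phi_k)$.

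An \textbf{odd dot-product kernel} is $g(u'v)$, where $g(t)=\sum_{j\,\mathrm{odd}}\gamma_jt^j$, $\gamma_j\geq0$ and $\sum j^2\gamma_j<\infty$. We call it \textbf{full} if $\gamma_j>0$ for all odd $j$. Its feature map is
\begin{align}\label{eq:dot}
\phi(x)=\big(\gamma_j^{1/2}\,x^{\otimes j}/\|x\|^{j-1}\big)_{j\,\mathrm{odd}}.
\end{align}
The derivative of the $j$th component has operator norm $(j\gamma_j)^{1/2}$, attained in the directions orthogonal to $x$. Hence $\phi$ is continuously differentiable off the origin and $L(\phi)^2=g'(1)$. The odd Gaussian kernel of \cite{va} is full: after normalization, it has $g(t)=\sinh(t/\sigma^2)/\sinh(1/\sigma^2)$.

For a $p\times q$ matrix $X$, let $\xi\sim\mathcal N(0,I_q)$, $Z=X\xi$, $\Sigma=XX'$ and
\begin{align*}
A(\phi;X):=\E\{\phi(X\xi)\xi'\}X^\dagger=\E\{\phi(Z)Z'\}\Sigma^\dagger .
\end{align*}
This is a linear operator from $\R^p$ to $\cH$. For $X\neq0$ it depends on $X$ only through $\Sigma/\mathrm{tr}(\Sigma)$.

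\begin{lemma}\label{lem:lin}
For a feature map $\phi$ and $p\times q$ matrices $X,Y$:
\begin{itemize}
\item[a)] $A(\phi;X)X=\E\{\phi(X\xi)\xi'\}$ and $\|A(\phi;X)\|_{\mathrm{OP}}\leq L(\phi)$.
\item[b)] $\|A(\phi;X)X-A(\phi;Y)Y\|\leq L(\phi)\|X-Y\|$.
\item[c)] If $\phi$ is continuously differentiable off the origin and $X\neq0$, then $A(\phi;X)w=\E\{D\phi(X\xi)\}w$ for all $w$ in the column space of $X$.
\end{itemize}
\end{lemma}

\section{Multi-sided non-linear projections}\label{sec:proj}

We first describe a class containing all ways of decomposing a tensor and mapping its factors. Fix the size $p_1\times\cdots\times p_m$. A \textbf{decomposition rule} assigns to each tensor $X$ a finite signed Borel measure $\mu_X$ on $\mathbb S^{p_1-1}\times\cdots\times\mathbb S^{p_m-1}$ such that $X=\int u_1\otimes\cdots\otimes u_m\,d\mu_X$. Its \textbf{kernelization} is
\begin{align*}
\Phi(X;\phi_1,\ldots,\phi_m):=\int\phi_1(u_1)\otimes\cdots\otimes\phi_m(u_m)\,d\mu_X ,
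\end{align*}
abbreviated to $\Phi(X)$. Nothing is assumed about how $\mu_X$ depends on $X$. Any selection of SVDs, CP decompositions or Tucker decompositions is a rule, and so is the decomposition of a matrix into its rows. Linear kernels always give $\Phi(X)=X$. For real-valued $f_1,\ldots,f_m$, the number $\Phi(X;f_1,\ldots,f_m)$ is an $m$-sided version of the non-linear projection $\sum_j\sigma_jf_1(u_j)f_2(v_j)$ of \cite{va}.

We consider the following properties, each required for all feature maps.
\begin{itemize}
\item[(P1)] $\Phi(x_1\otimes\cdots\otimes x_m)=\phi_1(x_1)\otimes\cdots\otimes\phi_m(x_m)$ for all vectors $x_1,\ldots,x_m$.
\item[(P2)] $\mathrm{rank}\,\Phi(X)_{(k)}\leq\mathrm{rank}\,X_{(k)}$ for all $X$ and $k$.
\item[(P3)] For each $k$, if $\phi_\ell=\mathrm{id}$ for all $\ell\neq k$, then $\|\Phi(X)-\Phi(Y)\|\leq L(\phi_k)\|X-Y\|$ for all $X,Y$.
\end{itemize}
By (P1), the constant in (P3) is the smallest possible. Recall that $\Phi_G$ is defined by \eqref{eq:gauss}, that is, by $A_k=A(\phi_k;X_{(k)})$.

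\begin{theorem}\label{th:main}
The map $\Phi_G$ is the kernelization of a decomposition rule and satisfies (P1)--(P3). If $p_1,\ldots,p_m\geq3$, then every kernelization satisfying (P1)--(P3) equals $\Phi_G$.
\end{theorem}

None of the hypotheses can be removed. Without (P1), one may use the constant operators $A(\phi_k;I_{p_k})$. Without (P2), one may add to $\mu_X$ a product of non-zero odd measures that annihilate linear functions, multiplied by the distance from $X$ to the rank-one tensors. Without (P3), the SVD is a solution for $m=2$. Finally, for $p\times2$ matrices $X=(x_1,x_2)$, replacing $A_1$ by $(\phi_1(x_1),\phi_1(x_2))X^\dagger$ gives a second solution.

The theorem also relates the two existing approaches for matrices. For an orthonormal basis $o_1,\ldots,o_q$ of $\R^q$, consider the one-sided map $\sum_j\phi(Xo_j)o_j'$. The standard basis gives kernel 2DPCA, up to transposition, and the right singular vectors give MNPCA with $\phi_2=\mathrm{id}$. By Lemma~\ref{lem:lin}a and homogeneity, $A(\phi;X)X$ is the average over all orthonormal bases.

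\section{Properties of the kernelization}\label{sec:prop}

Property (P3) concerns one mode at a time. The next result covers all modes together, with no condition on dimensions, ranks or singular values.

\begin{theorem}\label{th:lip}
\begin{itemize}
\item[a)] For all feature maps and all tensors $X,Y$, we have $\|\Phi_G(X)\|\leq\Lambda\|X\|$ and
\begin{align*}
\|\Phi_G(X)-\Phi_G(Y)\|\leq(2m-1)\Lambda\|X-Y\|.
\end{align*}
\item[b)] For every $m$, the factor $2m-1$ is the smallest one valid for all sizes and all feature maps.
\item[c)] For odd dot-product kernels with linear coefficients $g_k'(0)>0$,
\begin{align*}
\|\Phi_G(X)-\Phi_G(Y)\|\geq\Big\{\prod_kg_k'(0)\Big\}^{1/2}\|X-Y\|,
\end{align*}
and $\Phi_G(X)$ has the same mode ranks and the same CP rank as $X$.
\end{itemize}
\end{theorem}

For instance, with odd Gaussian kernels $\Phi_G$ is a bi-Lipschitz embedding with distortion at most $(2m-1)\cosh^{m/2}(1/\sigma^2)$. The identity map is of course also stable, so we next check that $\Phi_G$ has the flexibility expected of a kernel method.

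\begin{theorem}\label{th:indep}
Let all kernels be full. If the non-zero tensors $X_1,\ldots,X_n$ have pairwise distinct tuples $(\Sigma_1,\ldots,\Sigma_m)/\|X\|^2$, then $\Phi_G(X_1),\ldots,\Phi_G(X_n)$ are linearly independent.
\end{theorem}

The condition holds almost surely for a sample of any size from an absolutely continuous distribution. Every labeling of such a sample is therefore linearly separable in the feature space. The theorem also applies to matrices with common singular vectors and different singular value ratios, on which \eqref{eq:svd} is linear.

\section{Finite decompositions and even kernels}\label{sec:obstr}

One attraction of the SVD is that a matrix of low rank needs few terms. The following result shows that no decomposition with this feature is continuous, whether or not it satisfies (P1)--(P3).

\begin{theorem}\label{th:finite}
Let both kernels be full. Suppose that a representation $X=\sum_{i=1}^N\sigma_iu_iv_i'$, with real $\sigma_i$ and unit vectors $u_i,v_i$, is chosen for every $p\times p$ matrix of rank at most two. If $X\mapsto\sum_i\sigma_i\phi_1(u_i)\otimes\phi_2(v_i)$ is continuous, then $N\geq p$.
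\end{theorem}

The decomposition into rows attains $N=p$, so the bound is exact.

We next turn to even kernels. View the elements of a product $\cH_1\otimes\cH_2$ of reproducing kernel Hilbert spaces on $\mathbb S^{p-1}$ as functions of $(u,v)$. A map $\Psi:\R^{p\times p}\to\cH_1\otimes\cH_2$ is \textbf{equivariant} if $\Psi(O_1XO_2')(O_1u,O_2v)=\Psi(X)(u,v)$ for all orthogonal $O_1,O_2$.

\begin{theorem}\label{th:even}
Let $p\geq3$ and let both kernels be continuous and even. Every equivariant map $\Psi$ that does not increase the rank is constant on the set of orthogonal matrices.
\end{theorem}

For full odd kernels, $\Phi_G$ is equivariant by its definition, and it is rank-preserving and bi-Lipschitz by Theorem~\ref{th:lip}. For even kernels, a map with the first two properties collapses a manifold of dimension $p(p-1)/2$ to a point. In this sense the two classes of kernels do differ fundamentally.

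\section{TNPCA}\label{sec:tnpca}

Let $X$ be a random tensor with $\E\|X\|^2<\infty$, and let $\tilde U:=\Phi_G(X)-\E\Phi_G(X)$. The operators
\begin{align*}
H_k:=\E\big(\tilde U_{(k)}\tilde U_{(k)}^*\big),\qquad k=1,\ldots,m,
\end{align*}
are positive semi-definite with trace at most $\Lambda^2\E\|X\|^2$. Let $a_{k1},\ldots,a_{kd_k}$ be leading orthonormal eigenvectors of $H_k$. We define tensor non-linear PCA (TNPCA) as the reduction of $X$ to the $d_1\times\cdots\times d_m$ tensor with elements
\begin{align*}
z_{j_1\cdots j_m}:=\langle\tilde U,a_{1j_1}\otimes\cdots\otimes a_{mj_m}\rangle .
\end{align*}
The elements of a slice share a non-linear direction, the ordering of the modes is irrelevant, and the reduced tensor is a $(2m-1)\Lambda$-Lipschitz function of the observation. For $m=2$, TNPCA equals (2D)$^2$PCA when the kernels are linear, and it equals MNPCA when the data have rank one.

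\section{Sample consistency}\label{sec:cons}

We allow the tensors to be observed with error. Below, $Y$ can be a noisy version of $X$, a low-rank approximation of it, or both. The error need not be centered or independent of $X$.

\begin{assumption}\label{as:1}
The kernels are odd dot-product kernels. We observe $n\geq2$ independent copies $Y_1,\ldots,Y_n$ of a random tensor $Y$ with $\E\|X-Y\|^2\leq\delta^2$ and $\max\{\E\|X\|^4,\E\|Y\|^4\}\leq M^4$.
\end{assumption}

The Gaussian integrals in $\Phi_G$ need not be evaluated. A \textbf{probe} of $Y\neq0$ is
\begin{align*}
V:=\{D\phi_1(Y_{(1)}\xi_1)\otimes\cdots\otimes D\phi_m(Y_{(m)}\xi_m)\}Y,
\end{align*}
where the $\xi_k$ are independent standard normal vectors, and the probe of $0$ is $0$. We have $\|V\|\leq\Lambda\|Y\|$ and, by Lemma~\ref{lem:lin}c, $\E(V\mid Y)=\Phi_G(Y)$. Draw two probes $V_i,W_i$ of each $Y_i$, with independent normal vectors throughout, and set
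\begin{align*}
H_{nk}:=\frac1{n-1}\sum_{i=1}^n\mathrm{sym}\big\{(V_i-\bar V)_{(k)}(W_i-\bar W)_{(k)}^*\big\},\qquad\mathrm{sym}(B):=\frac{B+B^*}2 .
\end{align*}

\begin{theorem}\label{th:rate}
Under Assumption~\ref{as:1}, for every $k$,
\begin{align*}
\big(\E\|H_{nk}-H_k\|^2\big)^{1/2}\leq\varepsilon_n:=\Lambda^2\Big\{\frac{3M^2}{\sqrt n}+2(2m-1)M\delta\Big\}.
\end{align*}
If the eigenvalues of $H_k$ satisfy $\lambda_{d_k}>\lambda_{d_k+1}$, then the projections $P_k,P_{nk}$ onto $d_k$ leading eigenvectors of $H_k,H_{nk}$ satisfy $(\E\|P_{nk}-P_k\|^2)^{1/2}\leq2\varepsilon_n/(\lambda_{d_k}-\lambda_{d_k+1})$.
\end{theorem}

The bound includes the simulation error, and the dimensions enter it only through $M$ and $\delta$. For noiseless matrices, \cite{va} proves root-$n$ consistency for the MNPCA operator $H^{\mathrm{SVD}}:=\E\{(U-\E U)(U-\E U)^*\}$, with $U$ as in \eqref{eq:svd}. That guarantee has no uniform extension to noisy data, whichever estimator is used.

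\begin{theorem}\label{th:lower}
Let $m=2$ and let both kernels be given by the same non-linear odd dot-product profile $g$ with $g(1)=1$. Let $\mathcal P$ be the set of distributions under which $X$ almost surely has rank two and $1\geq\sigma_1>\sigma_2$. Suppose that $Y=X+\tau G$, where $G$ is independent of $X$ and has independent standard normal elements. Then, for every $n$ and every $\tau>0$,
\begin{align*}
\inf_{\hat H}\sup_{\mathcal P}\E\|\hat H(Y_1,\ldots,Y_n)-H^{\mathrm{SVD}}\|\geq\{1-2g(2^{-1/2})^2\}^{1/2}>0 .
\end{align*}
\end{theorem}

Over the same class, the TNPCA operator is estimated with error $\mathcal O(n^{-1/2}+\tau\sqrt{p_1p_2})$.

\section{Coordinate representation}\label{sec:coord}

The estimator can be computed exactly from finite matrices. Index the $2n$ probes by $\alpha=(i,s)$, $s=1,2$. Write $Y_i=(Q_{i1}\otimes\cdots\otimes Q_{im})C_i$, where the columns of $Q_{ik}$ are an orthonormal basis of the column space of $(Y_i)_{(k)}$. Then the probe $\alpha$ is $(J_{\alpha1}\otimes\cdots\otimes J_{\alpha m})C_i$ with $J_{\alpha k}:=D\phi_k((Y_i)_{(k)}\xi_{\alpha k})Q_{ik}$. Let $J_k$ be the block row of the $J_{\alpha k}$ and let $K_k:=J_k^*J_k$. Its blocks $K_k[\alpha,\beta]$ are explicit, because differentiating $\|x\|\|y\|g(t)$, with $u=x/\|x\|$, $v=y/\|y\|$ and $t=u'v$, gives
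\begin{align*}
D\phi(x)^*D\phi(y)=g'(t)I+\{g(t)-tg'(t)\}uv'+g''(t)(v-tu)(u-tv)'.
\end{align*}
Expanding the definition of $H_{nk}$ yields $H_{nk}=J_kF_kJ_k^*$, where, for $\alpha=(i,s)$ and $\beta=(j,s')$,
\begin{align*}
F_k[\alpha,\beta]=\frac{1\{s\neq s'\}(1\{i=j\}-1/n)}{2(n-1)}\,(C_i)_{(k)}\Big(\bigotimes_{\ell\neq k}K_\ell[\alpha,\beta]\Big)(C_j)_{(k)}' .
\end{align*}
By the polar decomposition of $J_k$, the non-zero eigenvalues of $H_{nk}$ are those of $K_k^{1/2}F_kK_k^{1/2}$, and an eigenvector $b$ of this matrix corresponds to $J_k(K_k^{1/2})^\dagger b$. If the mode ranks are at most $r$, then $K_k$ has at most $2nr$ rows. Randomization thus gives small kernel matrices in spite of Theorem~\ref{th:finite}. The scores of a tensor $Y$ can be evaluated by averaging $N$ new probes, with mean squared simulation error at most $\Lambda^2\|Y\|^2/N$.

\section{Discussion}\label{sec:disc}

We close with three limitations, each of which suggests further work. Firstly, Theorem~\ref{th:main} uses the exact constant in (P3) for all Lipschitz feature maps. We do not know how close to $\Phi_G$ a kernelization must be when (P3) holds only up to a factor $1+\varepsilon$, or only for a smaller class of kernels.

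Secondly, the non-linearity of $\Phi_G$ is strongest for data of low effective rank. For $g(t)=t^3$, the fourth moments of the sphere give $A(\phi;I_p)^*A(\phi;I_p)=3I_p/(p+2)$, so cubic features are damped on a flat spectrum. By Theorem~\ref{th:main}, this cannot be avoided under (P1)--(P3). Also, $\Lambda$ is free of the dimensions but can grow exponentially with the order.

Thirdly, our results are theoretical, and we make no claim about the empirical accuracy of TNPCA relative to MNPCA. Since Theorems~\ref{th:main}--\ref{th:even} concern only the feature map, it would also be natural to try $\Phi_G$ in supervised dimension reduction \cite{llx} and in support tensor machines \cite{dusk}.

\appendix

\section{Proofs of theoretical results}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
The centered vector $(I-X^\dagger X)\xi$ is independent of $X\xi$, which gives the identity in a). The operator $A(\phi;X)$ vanishes on the orthogonal complement of the column space. For $w$ in the column space and $a=X^\dagger w$,
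\begin{align*}
\E\phi(X\xi+tw)=\E\{\phi(X\xi)\exp(ta'\xi-t^2\|a\|^2/2)\}.
\end{align*}
The derivative of the right-hand side at $t=0$ is $A(\phi;X)w$, and the left-hand side is $L(\phi)\|w\|$-Lipschitz in $t$. This proves the norm bound, and dominated convergence gives c). The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives
\begin{align*}
\|\E[\{\phi(X\xi)-\phi(Y\xi)\}\xi']\|^2\leq\E\|\phi(X\xi)-\phi(Y\xi)\|^2\leq L(\phi)^2\|X-Y\|^2,
\end{align*}
which is b).
\end{proof}

Theorem~\ref{th:main} rests on two further lemmas. Let $\cC_p$ be the space of continuous $f:\R^p\to\R$ with $f(tx)=tf(x)$ for all real $t$, equipped with the supremum norm on the sphere. Its Lipschitz elements are dense. Put
\begin{align*}
\eta(s):=s\log|s|,\qquad\zeta(s,t):=\eta(s+t)-\eta(s)-\eta(t),\qquad\zeta_{a,b}(x):=\zeta(a'x,b'x),
\end{align*}
with $\eta(0)=0$. Then $\zeta\in\cC_2$, $\zeta(s,0)=0$, $\zeta_{a,b}=\zeta_{b,a}\in\cC_p$ and
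\begin{align}\label{eq:cocycle}
\zeta_{a,b}+\zeta_{a+b,d}=\zeta_{a,b+d}+\zeta_{b,d}.
\end{align}

\begin{lemma}\label{lem:dense}
The functions $\zeta_{a,b}$, $a,b\in\R^p$, span a dense subspace of $\cC_p$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, it suffices to show that an odd finite signed measure $\nu$ on the sphere which annihilates all $\zeta_{a,b}$ is zero. The function $F(a)=\int\eta(a'u)\,d\nu(u)$ is continuous and additive, hence linear. Thus, for $\xi\sim\mathcal N(0,I_p)$,
\begin{align*}
F(a)=\E F(a+\xi)=\int\tilde\eta(a'u)\,d\nu(u),\qquad\tilde\eta(s):=\E\eta(s+\xi_1).
\end{align*}
Frullani's formula gives $\eta(s)=\int_0^\infty\{s\sin r-\sin(rs)\}r^{-2}dr$, and so
\begin{align*}
\tilde\eta(s)=\int_0^\infty\{s\sin r-e^{-r^2/2}\sin(rs)\}r^{-2}dr .
\end{align*}
The function $\tilde\eta$ is smooth, and $\tilde\eta^{(j)}(0)=\pm\int_0^\infty r^{j-2}e^{-r^2/2}dr\neq0$ for odd $j\geq3$. Differentiating $F(ta)$ at $t=0$ therefore gives $\int(a'u)^jd\nu=0$ for all $a$ and all odd $j\geq3$. On the sphere these powers span all odd polynomials, so $\nu=0$.
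\end{proof}

\begin{lemma}\label{lem:rigid}
Let $p,q\geq3$. For each $p\times q$ matrix $X$, let $T_X:\cC_p\to\R^q$ be a bounded linear map. Suppose that
\begin{itemize}
\item[(T0)] $T_X(x\mapsto a'x)=X'a$ for all $a$;
\item[(T1)] $T_{xy'}(f)=f(x)y$ whenever $y$ is a multiple of a coordinate vector;
\item[(T2)] $T_X(f)$ lies in the row space of $X$;
\item[(T3)] $\sum_j\|T_X(f_j)-T_Y(f_j)\|^2\leq L(\phi)^2\|X-Y\|^2$ for every feature map $\phi=(f_1,\ldots,f_s)$.
\end{itemize}
Then $T_X(f)=\E\{f(X\xi)\xi\}$.
\end{lemma}

\begin{proof}
The Gaussian formula satisfies (T0)--(T3), by homogeneity and Lemma~\ref{lem:lin}. By Lemma~\ref{lem:dense}, it is enough to show that (T0)--(T3) determine every $T_X(\zeta_{a,b})$.

\emph{Step 1: two consequences of (T3).} Let $e$ be a unit vector, let $h\in\cC_p$ be Lipschitz and write $\Delta=T_{X+ey'}(h)-T_X(h)$. We claim that
\begin{align}
\Delta&=0&&\text{if $h$ is constant in the direction $e$},\label{eq:local}\\
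y'\Delta&\geq0&&\text{if $h$ is non-decreasing in the direction $e$}.\label{eq:mono}
\end{align}
In the first case, rescale so that $L(h)\leq1$. Then $x\mapsto(e'x,h(x))$ is $1$-Lipschitz, and (T0), (T3) give $\|y\|^2+\|\Delta\|^2\leq\|y\|^2$. In the second case, for $\varepsilon>0$ the gradient of $e'x-\varepsilon h(x)$ has squared norm at most $1+\varepsilon^2L(h)^2$ almost everywhere. Hence $\|y-\varepsilon\Delta\|^2\leq\{1+\varepsilon^2L(h)^2\}\|y\|^2$, and letting $\varepsilon\to0$ gives \eqref{eq:mono}.

\emph{Step 2: (T1) holds for all $y$.} Let $h$ be as in \eqref{eq:mono}, with $h(e)=0$. If $y_0$ is a multiple of a coordinate vector, then $T_{ey_0'}(h)=0$, and so $(y-y_0)'T_{ey'}(h)\geq0$. Letting $y_0$ tend to infinity in both directions along each axis shows that $T_{ey'}(h)=0$.

Write $x=x_1e+x_\perp$ with $x_\perp\perp e$. Suppose that a Lipschitz $f\in\cC_p$ vanishes on a cone $\{|x_1|\geq R\|x_\perp\|\}$, and let $h_0(x)=\mathrm{sign}(x_1)\min\{|x_1|,R\|x_\perp\|\}$. Both $L(f)h_0+f$ and $L(f)h_0-f$ are functions $h$ of the kind just treated, so $T_{ey'}(f)=0$. As $R$ varies, such $f$ are dense in $\{f\in\cC_p:f(e)=0\}$. Subtracting $f(e)e'x$ from a general $f$ and using (T0), we get $T_{ey'}(f)=f(e)y$.

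\emph{Step 3: reduction to one function.} We show that there is a function $c:\R^q\times\R^q\to\R^q$ with
\begin{align}\label{eq:c}
T_X(\zeta_{a,b})=c(X'a,X'b)\qquad\text{for all }X,a,b.
\end{align}
If $X'a=Y'a$ and $X'b=Y'b$, then $Y-X$ is a sum of matrices $ey'$ with $e\perp a,b$. Approximating $\zeta$ by Lipschitz elements of $\cC_2$ and using \eqref{eq:local} gives $T_X(\zeta_{a,b})=T_Y(\zeta_{a,b})$. For linearly independent $a,b$ we may thus write $T_X(\zeta_{a,b})=c_{a,b}(X'a,X'b)$. Taking $X=uv'$ with $a'u=s$ and $b'u=t$, Step 2 gives
\begin{align}\label{eq:dep}
c_{a,b}(sv,tv)=\zeta(s,t)v,\qquad\text{and in particular}\quad c_{a,b}(v,0)=0 .
\end{align}
Let $a,b,d$ be linearly independent, and choose $X$ with $X'a=y$, $X'b=z$, $X'd=0$. Applying $T_X$ to \eqref{eq:cocycle} gives $c_{a,b}(y,z)=c_{a,b+d}(y,z)$. So $c_{a,b}=c_{a,\tilde b}$ whenever $a,b,\tilde b$ are independent. If instead $\tilde b\in\mathrm{span}(a,b)$ is independent of $a$, the same follows by passing through a vector outside this plane, which exists as $p\geq3$. By symmetry the first index can be changed too. Any two independent pairs are linked by three such changes, so all $c_{a,b}$ equal one function $c$. For dependent $a,b$ the function $\zeta_{a,b}$ is linear, and \eqref{eq:c} follows from (T0) and \eqref{eq:dep}.

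Since $p\geq3$, every subspace $S\subset\R^q$ of dimension at most three is the row space of some $X$. Hence \eqref{eq:c} shows that $c$ is symmetric and continuous on $S\times S$. It also shows, by (T2), that $c(y,z)\in\mathrm{span}(y,z)$ and, by \eqref{eq:cocycle}, that
\begin{align}\label{eq:cc}
c(x,y)+c(x+y,z)=c(x,y+z)+c(y,z).
\end{align}

\emph{Step 4: $c$ is generated by a field parallel to $y$.} For independent $y,z$, write $c(y,z)=\alpha(y,z)y+\alpha(z,y)z$. For independent $x,y,z$, the coefficients of $x$ in \eqref{eq:cc} give $\alpha(x,y)+\alpha(x+y,z)=\alpha(x,y+z)$. In terms of $\beta(y,w):=\alpha(y,w-y)$, this says that
\begin{align*}
\beta(v,y)+\beta(y,w)=\beta(v,w)\qquad\text{for independent }v,y,w.
\end{align*}
Fix a plane $S\subset\R^q$ and, using $q\geq3$, a vector $v\notin S$. The function $\omega(y):=\beta(v,y)$ is continuous on $S\setminus\{0\}$, and $\beta(y,w)=\omega(w)-\omega(y)$ for independent $y,w\in S$. Therefore, for independent $y,z\in S$,
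\begin{align}\label{eq:G}
c(y,z)=G(y+z)-G(y)-G(z),\qquad G(y):=\omega(y)y .
\end{align}

\emph{Step 5: $c$ is generated by a gradient field.} Identify $S$ isometrically with $\R^2$. For a $2\times2$ matrix $B$, let $X_B$ have the rows of $B$, viewed in $S$, as its first two rows and zeros elsewhere. For $f\in\cC_2$, let $t_B(f)\in\R^2$ be the value of $T_{X_B}$ at $x\mapsto f(x_1,x_2)$. By \eqref{eq:c},
\begin{align*}
t_B(\zeta_{a,b})=c(B'a,B'b)=t_I(\zeta_{a,b}\circ B).
\end{align*}
Lemma~\ref{lem:dense} now gives $t_B(f)=\int f(Bu)\,d\nu(u)$ for all $f\in\cC_2$, where $\nu$ is the odd $\R^2$-valued measure on the circle that represents $t_I$.

Let $e,e_\perp$ be an orthonormal basis of $\R^2$. Let $\psi\geq0$ be a smooth even function on the circle which vanishes near $\pm e$, extended to $\R^2\setminus\{0\}$ to be constant on rays. Define
\begin{align*}
h(x_1e+x_2e_\perp):=\int_0^{x_1}\psi(te+x_2e_\perp)\,dt .
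\end{align*}
This is zero for $x_2=0$, and otherwise it equals $x_2\chi(x_1/x_2)$ for a smooth $\chi$ whose derivative has compact support. So $h\in\cC_2$ is Lipschitz, with derivative $\psi$ in the direction $e$. By \eqref{eq:mono}, $y'\{t_{I+sey'}(h)-t_I(h)\}\geq0$ for $s>0$. Dividing by $s$ and letting $s\to0$, dominated convergence gives
\begin{align*}
\int\psi(u)(y'u)\,y'd\nu(u)\geq0 .
\end{align*}
As $e$ and $\psi$ are arbitrary, the even measure $(y'u)\,y'd\nu(u)$ is non-negative. Write $d\nu=n(u)\,d\rho$ with $\rho\geq0$ and $\|n(u)\|=1$. For $\rho$-almost every $u$ we have $(y'u)\{y'n(u)\}\geq0$ for all rational $y$, and hence for all $y$. The choice $y=u-n(u)$ forces $n(u)=u$. Since $c(y,z)=t_I(\zeta_{y,z})$, we obtain
\begin{align}\label{eq:G1}
c(y,z)=G_1(y+z)-G_1(y)-G_1(z),\qquad G_1(y):=\int\eta(y'u)\,u\,d\rho(u).
\end{align}
The field $G_1$ is the gradient of $\int\eta_1(y'u)\,d\rho(u)$, where $\eta_1$ is a primitive of $\eta$. Moreover, (T0) gives $\int uu'd\rho=I$, so that
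\begin{align}\label{eq:scale}
G_1(\lambda y)=\lambda G_1(y)+\lambda\log(\lambda)\,y,\qquad\lambda>0 .
\end{align}

\emph{Step 6: comparison of the two fields.} By \eqref{eq:G} and \eqref{eq:G1}, the difference $D=G-G_1$ satisfies $D(y+z)=D(y)+D(z)$ for independent $y,z$. By continuity, this holds whenever $y,z,y+z\neq0$. Then $D(y)=D(2y)+D(-y)=2D(y)+D(-y)$, so $D$ is odd. With $D(0):=0$ it is additive, and being continuous off the origin it is linear. The symmetric part of $D$ is a gradient, and thus
\begin{align*}
\omega(y)y=\nabla Q(y)+\kappa Jy
\end{align*}
for a continuously differentiable $Q$ and a constant $\kappa$, where $J$ is the rotation by a right angle. Taking the inner product with $Jy$ on the circle of radius $R$ gives $dQ/d\theta=-\kappa R^2$. By periodicity $\kappa=0$, so $Q$, and with it $\omega$, depends only on $\|y\|$. By \eqref{eq:scale}, $\omega(\lambda y)=\omega(y)+\log\lambda$. Hence $\omega(y)-\log\|y\|$ is constant on $S\setminus\{0\}$, and
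\begin{align*}
c(y,z)=(y+z)\log\|y+z\|-y\log\|y\|-z\log\|z\|
\end{align*}
for independent $y,z\in S$. The plane $S$ was arbitrary, and \eqref{eq:dep} covers dependent pairs. So $c$ is determined, and by \eqref{eq:c} so is every $T_X(\zeta_{a,b})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Existence.} Put $\mu_0=0$. For $X\neq0$ and independent $Z_k\sim\mathcal N(0,\Sigma_k)$,
\begin{align*}
\Phi_G(X)=\E\big\{\langle X,\Sigma_1^\dagger Z_1\otimes\cdots\otimes\Sigma_m^\dagger Z_m\rangle\,\phi_1(Z_1)\otimes\cdots\otimes\phi_m(Z_m)\big\}.
\end{align*}
Writing $\phi_k(Z_k)=\|Z_k\|\phi_k(Z_k/\|Z_k\|)$ expresses this as an integral against a finite signed measure $\mu_X$ that does not depend on the feature maps. For $\phi_k=\mathrm{id}$, the operator $A_k$ is the projection onto the column space of $X_{(k)}$. Hence $\mu_X$ decomposes $X$, and (P3) is Lemma~\ref{lem:lin}b. If $X=x_1\otimes\cdots\otimes x_m\neq0$, then $Z_k$ is a multiple of $x_k$, so $A_kx_k=\phi_k(x_k)$ and (P1) holds. Mode-wise linear maps do not increase mode ranks, which gives (P2).

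\emph{Uniqueness.} Let $\Phi$ satisfy (P1)--(P3). Fix $k$ and identify $X$ with $X_{(k)}$. For $f\in\cC_{p_k}$, let
\begin{align*}
T_X(f):=\int f(u_k)\bigotimes_{\ell\neq k}u_\ell\,d\mu_X\in\R^{q_k}.
\end{align*}
This is bounded and linear in $f$, and it satisfies (T0). The coordinate vectors of $\R^{q_k}$ are rank-one tensors, so (P1) gives (T1), first for Lipschitz $f$ and then by density. Also, (P3) gives (T3).

Take Lipschitz functions $f_\ell\in\cC_{p_\ell}$ and apply (P2) to the feature maps $\phi_\ell=(\mathrm{id},f_\ell)$ with values in $\R^{p_\ell+1}$. The row space $\mathcal R$ of $\Phi(X)_{(k)}$ consists of the vectors
\begin{align*}
R(f):=\int f(u_k)\bigotimes_{\ell\neq k}\phi_\ell(u_\ell)\,d\mu_X,
\end{align*}
where $f$ ranges over the span of $f_k$ and the linear functions. By (P2), $\dim\mathcal R\leq r:=\mathrm{rank}\,X_{(k)}$. Deleting the coordinates that involve some $f_\ell$, $\ell\neq k$, maps $R(f)$ to $T_X(f)$. By (T0), the image of $\mathcal R$ contains the $r$-dimensional row space of $X_{(k)}$. The deletion is therefore a bijection from $\mathcal R$ onto that row space.

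This has two consequences. First, (T2) holds for Lipschitz functions, and by density for all of $\cC_{p_k}$. Lemmas~\ref{lem:rigid} and~\ref{lem:lin}a then give $T_X(f_k)=X_{(k)}'a_k$ with $a_k:=A(f_k;X_{(k)})'$. Second, injectivity gives $R(f_k)=R(x\mapsto a_k'x)$. So $f_k$ may be replaced by this linear function in $\Phi(X;f_1,\ldots,f_m)$, whatever the other functions are. Doing this for $k=1,\ldots,m$ in turn,
\begin{align*}
\Phi(X;f_1,\ldots,f_m)=\langle X,a_1\otimes\cdots\otimes a_m\rangle=\Phi_G(X;f_1,\ldots,f_m).
\end{align*}
For general feature maps, take $f_k=\langle h_k,\phi_k(\cdot)\rangle$ with $h_k\in\cH_k$. Then $\Phi(X)$ and $\Phi_G(X)$ have the same inner product with every $h_1\otimes\cdots\otimes h_m$, and so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
a) Let $A_k=A(\phi_k;X_{(k)})$ and $B_k=A(\phi_k;Y_{(k)})$. Both have operator norm at most $L(\phi_k)$, which gives the first bound. By Lemma~\ref{lem:lin},
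\begin{align*}
\|(A_k-B_k)Y_{(k)}\|\leq\|A_k(Y-X)_{(k)}\|+\|A_kX_{(k)}-B_kY_{(k)}\|\leq2L(\phi_k)\|X-Y\|.
\end{align*}
Now write
\begin{align*}
\Phi_G(X)-\Phi_G(Y)={}&\{(A_1\otimes\cdots\otimes A_m)X-(A_1\otimes\cdots\otimes A_{m-1}\otimes B_m)Y\}\\
&+\sum_{k=1}^{m-1}\{A_1\otimes\cdots\otimes A_{k-1}\otimes(A_k-B_k)\otimes B_{k+1}\otimes\cdots\otimes B_m\}Y .
\end{align*}
The first term has norm at most $\Lambda\|X-Y\|$ by Lemma~\ref{lem:lin}b, and each of the other $m-1$ terms has norm at most $2\Lambda\|X-Y\|$.

b) Fix $0<\varepsilon<\pi/4$ and let $\lambda=(\pi/4+\varepsilon)/(\pi/4-\varepsilon)$. Let $\vartheta$ be the piecewise linear function through the points $(0,0)$, $(\pi/4-\varepsilon,\pi/4+\varepsilon)$, $(\pi/4+\varepsilon,\pi/4-\varepsilon)$ and $(\pi/2,\pi/2)$. For $d\geq2$, define $\phi:\R^{2d}\to\R^{2d}$ by
\begin{align*}
\phi(r\cos\theta\,u,\ r\sin\theta\,v):=(r\cos\vartheta(\theta)\,u,\ r\sin\vartheta(\theta)\,v),
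\end{align*}
where $r\geq0$, $\theta\in[0,\pi/2]$ and $u,v\in\mathbb S^{d-1}$. This map is continuous, odd and homogeneous. It is locally Lipschitz outside two subspaces of codimension $d$, and the singular values of its derivative are $1$, $|\vartheta'|$, $\cos\vartheta/\cos\theta$ and $\sin\vartheta/\sin\theta$. All are at most $\lambda$, because $\vartheta\leq\lambda\theta$, $\pi/2-\vartheta\leq\lambda(\pi/2-\theta)$ and the sine is increasing and concave on $[0,\pi/2]$. Hence $L(\phi)\leq\lambda$. Use $\phi$ in every mode, and let
\begin{align*}
X_\theta:=\cos\theta\,S_1+\sin\theta\,S_2,\qquad S_1:=d^{-1/2}\sum_{j\leq d}e_j^{\otimes m},\qquad S_2:=d^{-1/2}\sum_{j>d}e_j^{\otimes m}.
\end{align*}
The tensors $S_1,S_2$ are orthonormal, and $\Sigma_k=d^{-1}\mathrm{diag}(\cos^2\theta\,I_d,\sin^2\theta\,I_d)$. By symmetry under $O(d)\times O(d)$, every $A_k$ equals $\mathrm{diag}(aI_d,bI_d)$ for the same $a,b$. Taking the trace of the first block of $A_k\Sigma_k=\E\{\phi(Z)Z'\}$ shows that $a\cos^2\theta$ is the expected inner product of the first blocks of $\phi(Z)$ and $Z$. As $d\to\infty$, the norms of the two blocks of $Z$ tend to $\cos\theta$ and $\sin\theta$ in $L^2$. Hence $a\to\cos\vartheta(\theta)/\cos\theta$, and likewise $b\to\sin\vartheta(\theta)/\sin\theta$.

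For $|\theta-\pi/4|\leq\varepsilon$ we have $\vartheta(\theta)=\pi/2-\theta$. The coordinates of $\Phi_G(X_\theta)$ with respect to $S_1,S_2$ then tend to
\begin{align*}
\Gamma(\theta):=(\tan^m\theta\,\cos\theta,\ \cot^m\theta\,\sin\theta).
\end{align*}
Any valid factor is thus at least $\|\Gamma(\pi/4+\varepsilon)-\Gamma(\pi/4)\|/\{2\lambda^m\sin(\varepsilon/2)\}$. As $\varepsilon\to0$, this tends to $\|\Gamma'(\pi/4)\|=2m-1$.

c) Let $\Pi_k$ extract the component $j=1$ in \eqref{eq:dot} and divide it by $g_k'(0)^{1/2}$. Then $\Pi_k\phi_k=\mathrm{id}$, and so $(\Pi_1\otimes\cdots\otimes\Pi_m)\Phi_G(X)=X$. This gives the lower bound. Each of $X$ and $\Phi_G(X)$ is the image of the other under mode-wise linear maps, so their ranks agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:indep}]
Fix a mode and write $A_\Sigma$ for the operator belonging to a Gram matrix $\Sigma$ of trace one. We claim that, for distinct $\Sigma^1,\ldots,\Sigma^s$ and vectors $w_i$ in their column spaces, $\sum_iA_{\Sigma^i}w_i=0$ implies that all $w_i=0$. Given the claim, the ranges of these operators form a direct sum in each mode, and so do their tensor products. The $\Phi_G(X_i)$ are non-zero elements of distinct summands, which proves the theorem.

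Let $\Sigma$ have column space $S$ of dimension $r$. In polar coordinates, $A_\Sigma w=\int\phi\,d\nu$, where the odd measure $\nu$ has density
\begin{align*}
C_\Sigma\,(w'\Sigma^\dagger u)(u'\Sigma^\dagger u)^{-(r+2)/2},\qquad C_\Sigma>0,
\end{align*}
with respect to the uniform measure on the unit sphere of $S$. Since the kernel is full, $\int\phi\,d\nu$ determines all odd moments of an odd measure, and hence the measure. So $\sum_i\nu_i=0$. Uniform measures on the spheres of distinct subspaces are mutually singular, and we may therefore assume that all $\Sigma^i$ have the same column space $S$. If $r=1$, there is only one such matrix and the claim is clear. If $r\geq2$, homogeneity gives
\begin{align*}
\sum_i\ell_i(u)Q_i(u)^{-(r+2)/2}=0\qquad\text{on }S\setminus\{0\},
\end{align*}
where the $\ell_i$ are linear forms and the $Q_i$ are pairwise non-proportional positive definite quadratic forms. Suppose that $w_1\neq0$, so that $\ell_1\neq0$. For generic $x,y\in S$, we have $\ell_1(x)\neq0$ and the positive quadratics $t\mapsto Q_i(x+ty)$ are pairwise non-proportional. Their roots $t_i$ in the upper half-plane are then distinct, and $\ell_1(x+t_1y)\neq0$. Continue the identity analytically from the real axis along a path that approaches $t_1$ and avoids the other roots. The first term is unbounded while the others stay bounded, a contradiction.
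\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
For a unit vector $z\in\mathbb C^p$, the matrix $X(z)=\mathrm{Re}(z\bar z')$ has rank at most two. Here the prime is transposition without conjugation. Using the chosen representation of $X(z)$, put
\begin{align*}
t_j(z):=\sum_{i=1}^N\sigma_i(z'u_i)^{2j+1}(\bar z'v_i)=\sum_{i=1}^Nw_i\lambda_i^j,
\end{align*}
where $\lambda_i=(z'u_i)^2$ and $w_i=\sigma_i(z'u_i)(\bar z'v_i)$. By \eqref{eq:dot}, the tensor $\sum_i\sigma_iu_i^{\otimes(2j+1)}\otimes v_i$ is a fixed multiple of a component of the assumed continuous map. Hence $t_j$ is continuous. Also,
\begin{align*}
t_0(z)=z'X(z)\bar z=(1+|z'z|^2)/2>0 .
\end{align*}
The polynomial $P(\lambda)=1-\prod_{i:\lambda_i\neq0}(1-\lambda/\lambda_i)$ has degree at most $N$ and no constant term. As $w_i=0$ whenever $\lambda_i=0$, we have $\sum_iw_iP(\lambda_i)=t_0(z)$. Thus $t_1(z),\ldots,t_N(z)$ cannot all vanish.

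For a complex number $s$ of modulus one, $X(sz)=X(z)$, and so $t_j(sz)=s^{2j}t_j(z)$. Therefore $(t_1,\ldots,t_N)$ is a nowhere vanishing continuous section of the bundle $\bigoplus_{j=1}^N\mathcal O(2j)$ over $\mathbb{CP}^{p-1}$. The Euler class $2^NN!\,x^N$ of this bundle must then vanish in $H^*(\mathbb{CP}^{p-1};\mathbb Z)=\mathbb Z[x]/(x^p)$, see \cite{milnor}. Hence $N\geq p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:even}]
The span of the functions $\Psi(I)(\cdot,v)$, $v\in\mathbb S^{p-1}$, has dimension at most $p$ and consists of continuous even functions. By equivariance with $O_1=O_2$, it is invariant under $O(p)$. It is therefore a sum of spaces of spherical harmonics of even degrees. For $p\geq3$, each such space of degree at least two has dimension at least $p(p+1)/2-1>p$. So $\Psi(I)(u,v)$ does not depend on $u$, and $\Psi(O)(u,v)=\Psi(I)(O'u,v)=\Psi(I)(u,v)$ for every orthogonal $O$.
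\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
The operator $H_{nk}$ is the U-statistic of the independent triples $(Y_i,V_i,W_i)$ with kernel $h=\frac12\mathrm{sym}\{(V_1-V_2)_{(k)}(W_1-W_2)_{(k)}^*\}$. By the conditional independence of the probes, its expectation is the operator $H_k^Y$ obtained by replacing $X$ with $Y$ in $H_k$. Hoeffding's bound \cite{hoeffding} states that the variance of a U-statistic of order two is at most $2/n$ times that of its kernel. Applied to each coordinate, it gives
\begin{align*}
\E\|H_{nk}-H_k^Y\|^2\leq\frac2n\E\|h\|^2\leq\frac{\Lambda^4}{2n}\E(\|Y_1\|+\|Y_2\|)^4\leq\frac{8\Lambda^4M^4}n .
\end{align*}
Let $\tilde U^Y$ be the centered version of $\Phi_G(Y)$. Centering does not increase $L^2$-norms, so the Cauchy--Schwarz inequality and Theorem~\ref{th:lip}a give
\begin{align*}
\|H_k^Y-H_k\|\leq\E\{\|\tilde U^Y-\tilde U\|(\|\tilde U^Y\|+\|\tilde U\|)\}\leq(2m-1)\Lambda\delta\cdot2\Lambda M .
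\end{align*}
The first claim follows.

For the second we use the curvature argument of \cite{vu}. Let $a_j$ be an orthonormal eigenbasis of $H_k$ that starts with the $d_k$ leading eigenvectors, and let $\pi_j=\langle a_j,P_{nk}a_j\rangle$. Then $\sum_{j\leq d_k}(1-\pi_j)=\sum_{j>d_k}\pi_j=\|P_k-P_{nk}\|^2/2$. Since $P_{nk}$ maximizes $\langle H_{nk},P\rangle$ over projections of rank $d_k$,
\begin{align*}
\frac{\lambda_{d_k}-\lambda_{d_k+1}}2\|P_k-P_{nk}\|^2\leq\langle H_k,P_k-P_{nk}\rangle\leq\langle H_k-H_{nk},P_k-P_{nk}\rangle .
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For an orthonormal basis $u_1,u_2$ of $\R^2$ and $0<\varepsilon<1$, let $X$ equal $\pm\{u_1u_1'+(1-\varepsilon)u_2u_2'\}$ with equal probabilities, padded with zeros. Its distribution belongs to $\mathcal P$. As $g(0)=0$ and $g(1)=1$, the features of $u_1,u_2$ are orthonormal. Since also $\E U=0$,
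\begin{align*}
H^{\mathrm{SVD}}=\phi_1(u_1)\otimes\phi_1(u_1)+(1-\varepsilon)^2\phi_1(u_2)\otimes\phi_1(u_2).
\end{align*}
Let $H^0,H^1$ be these operators for the standard basis and for its rotation by $\pi/4$. As $\varepsilon\to0$, we have $\|H^0-H^1\|^2\to4-8g(2^{-1/2})^2$. The limit is positive, because $g(t)<t$ on $(0,1)$ for non-linear $g$. For fixed $n$ and $\tau$, the two laws $Q_0,Q_1$ of the observed sample converge in total variation to the same product of normal mixtures. By the triangle inequality, every estimator satisfies
\begin{align*}
\max_{s=0,1}\E_{Q_s}\|\hat H-H^s\|\geq\tfrac12\|H^0-H^1\|\int\min(dQ_0,dQ_1).
\end{align*}
Letting $\varepsilon\to0$ proves the claim.
\end{proof}

\end{document}
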